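\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Gow}{\mathsf{G}}
\newcommand{\nac}{\mathsf{nac}}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\title{The sample complexity of higher Gowers norms of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of estimating the Gowers-$k$ norm of an arbitrary $n$-qubit pure state from copies of it. Arunachalam and Dutt introduced these norms for tolerant testing of stabilizer states. For $k=3$ they used a number of copies (of the state and its conjugate) independent of $n$, and they left $k\geq4$ open. We show that for every fixed $k\geq5$ and additive error $2^{-n/2^k}\leq\delta\leq1$, the sample complexity is
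$$\Theta\big(2^{(1-k/2^{k-1})n}/\delta^2\big).$$
For $k=4$ we prove the same bound up to a factor of $n$. The complexity remains exponential when conjugate copies are also provided. The lower bound comes from sparse random states whose phases hide one moment, and the upper bound from a Gowers--Cauchy--Schwarz inequality with an entangled argument. We also prove the conjecture of Arunachalam and Dutt on anti-commuting Paulis in sumsets, with the optimal (linear) dependence on the doubling constant.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Gowers norms of functions.} The Gowers-$k$ norm of a function on $\F^n$ averages the product of its values over $k$-dimensional cubes. For bounded functions it has two properties that make it useful in property testing~\cite{AKKLR,Sam}. It can be estimated with a number of queries independent of $n$, and it obeys an \emph{inverse theorem}: a large norm forces correlation with a phase polynomial of degree $k-1$~\cite{TZ}. Both hold for every fixed $k$, and polynomial bounds in the inverse theorem were recently obtained for $k=4$~\cite{GP}.

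\paragraph{Gowers norms of quantum states.} For $\ket\psi=\sum_x\psi(x)\ket x$, Arunachalam and Dutt~\cite{AD} defined
\begin{equation}\label{eq:def}
\Gow_k(\psi)=2^{n/2}\Big[\Exp_{x,h_1,\ldots,h_k\in\F^n}\prod_{\omega\in\F^k}C^{|\omega|}\psi(x+\omega\cdot h)\Big]^{1/2^k},
\end{equation}
where $C$ is complex conjugation and $\omega\cdot h=\sum_i\omega_ih_i$. They established analogues of both properties for $k=3$. One can estimate $\Gow_3(\psi)^8$ to error $\delta$ from $O(1/\delta^2)$ copies of $\ket\psi$ and its conjugate $\ket{\psi^\star}$, and a large $\Gow_3(\psi)$ implies large fidelity with a stabilizer state. These results led to their tolerant tester (see also~\cite{BDH,MT}). They asked whether the inverse theorem extends to $k=4$, and they posed the question
\begin{center}
\emph{How many copies does it take to estimate the Gowers-$k$ norm when $k\geq4$?}
\end{center}

\subsection{Main result}
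We show that exponentially many copies are needed, and we find the exponent for every $k\geq4$. An estimator may measure its copies jointly, and must succeed with probability at least $2/3$ on every pure state. We count copies and make no claim about running time.

\begin{theorem}\label{thm:main}
Fix $k\geq4$, let $n$ be sufficiently large and let $2^{-n/2^k}\leq\delta\leq1$. If $k\geq5$, or if $k=4$ and $\delta\leq2^{-n/20}$, then
$$\Theta\big(2^{(1-k/2^{k-1})n}/\delta^2\big)$$
copies of $\ket\psi$ are necessary and sufficient to estimate $\Gow_k(\psi)$ to additive error $\delta$. For $k=4$ and the remaining $\delta$, $O(2^{n/2}/\delta^2)$ copies are sufficient and $\Omega(2^{n/2}/(n\delta^2))$ are necessary.
\end{theorem}

The Gowers-$k$ norm of a state is never below $2^{-n/2^k}$, so this range of $\delta$ also covers relative error.

\begin{corollary}\label{cor:rel}
For fixed $k\geq4$ and any sufficiently small constant $\varepsilon>0$, estimating $\Gow_k(\psi)$ within a factor $1\pm\varepsilon$ takes $\Theta\big(2^{(1-(k-1)/2^{k-1})n}\big)$ copies of $\ket\psi$.
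\end{corollary}

The closest earlier work is by Alrabiah, Arunachalam, Grewal and Wright~\cite{AGGW}, who showed that random low-degree phase states form approximate state designs. Phase states of degree $k-1$ have Gowers-$k$ norm $1$, while random states have exponentially small norm. Their result therefore gives a lower bound of $\Omega(n^{\lfloor k/2\rfloor-1})$ for our problem, the best previous bound we know of. Their bound holds even for phase states, whereas ours uses amplitudes of unequal size.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
& Order & Copies of & Lower bound & Upper bound\\ \hline
\cite{AD} & $k=3$ & $\psi,\psi^\star$ & & $O(1)$\\ \hline
From \cite{AGGW} & $k\geq4$ & $\psi$ & $\Omega(n^{\lfloor k/2\rfloor-1})$ & \\ \hline
\emph{This work} & $k=4$ & $\psi$ & $\Omega(2^{n/2}/n)$ & $O(2^{n/2})$\\ \hline
\emph{This work} & $k\geq5$ & $\psi$ & $\Omega(2^{(1-k/2^{k-1})n})$ & $O(2^{(1-k/2^{k-1})n})$\\ \hline
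\emph{This work} & $k\geq4$ & $\psi,\psi^\star$ & $\Omega(2^{(1-(k+1)/2^{k-1})n})$ & $O(2^{(1-k/2^{k-1})n})$\\ \hline
\end{tabular}
\caption{Number of copies for estimating the Gowers-$k$ norm to constant additive error.}
\end{table}

\subsection{A warm up result}
Write $N=2^n$ and $m=2^{k-1}$. We begin with a simple example that gives a weaker exponent.

\subsubsection{Adding one large amplitude}
A basis state has Gowers-$k$ norm $L=N^{(m-k-1)/(2m)}$. This equals $1$ for $k=3$ and is exponentially large for $k\geq4$, reflecting the critical exponent $2^k/(k+1)$ of Eisner and Tao~\cite{ET}. Hence, changing one amplitude of a random state by about $1/L$ raises its norm from nearly $0$ to $1$. This already rules out a dimension-free estimator and a dimension-free inverse theorem.

\begin{theorem}\label{thm:warm}
Fix $k\geq4$, let $n$ be sufficiently large and let $L^2=2^{(1-(k+1)/2^{k-1})n}$.
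\begin{enumerate}
\item For $2^{-n/2^k}\leq\delta\leq1$, estimating $\Gow_k(\psi)$ to error $\delta$ requires $\Omega(L^2/\delta^2)$ copies of $\ket\psi\otimes\ket{\psi^\star}$.
\item For every family $\mathcal C$ of at most $\exp(N/L^2)$ states, there is a state $\ket\psi$ with $\Gow_k(\psi)\geq1$ and $|\langle\phi|\psi\rangle|^2\leq36/L^2$ for all $\ket\phi\in\mathcal C$.
\end{enumerate}
\end{theorem}

The family $\mathcal C$ can contain all phase states of degree $k-1$, together with the outputs of all polynomial-size circuits over a fixed finite gate set. So the Gowers-$4$ inverse theorem for IQP circuits suggested in~\cite{AD} fails for such circuits, unless the amplitudes of $\ket\psi$ are restricted.

\subsubsection{Challenges in finding the right exponent}
The norm $\Gow_k$ is $L$-Lipschitz, so no \emph{pair} of states gives a lower bound beyond $L^2/\delta^2$. Theorem~\ref{thm:main} exceeds this by an exponential factor, and so it needs ensembles of states. For the upper bound, $\Gow_k^{2m}$ is the expectation of an $m$-copy observable, but that observable has operator norm $N^{m-k}$. For $k=4$, the usual analysis of independent repetitions would ask for $N^8$ copies, where we want $\sqrt N$.

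\subsection{Hidden moments and a matching estimator}

\subsubsection{A moment that the norm detects}
Consider a sparse random vector $v$ with about $\theta N$ entries of size about $a$. For suitable $\theta$, the average in Eq.~\eqref{eq:def} is dominated by degenerate cubes that collapse onto a plane and visit each of its four points $q=m/2$ times. Some of these cubes contribute $|v(x)|^q$ at each point. In characteristic $2$, a constant fraction contribute $v(x)^q$ or its conjugate instead. So the norm changes by a constant factor when $\Exp[v(x)^q]$ goes from $0$ to about $\theta a^q$.

\subsubsection{Hiding the moment from the copies}
We replace $t$ copies by a product of $N$ coherent states with amplitudes $\sqrt t\,v(x)$. We then correlate the phase of $v(x)$ with its modulus, so that $\Exp[v(x)^q]$ is large while $\Exp[v(x)^q|v(x)|^{2s}]=0$ for $1\leq s\leq n$. Up to a negligible error, each mode then records the moment only in the matrix entries between $0$ and $q$ photons. The support of $v$ is unknown, so each mode is mostly vacuum and these entries affect fidelity only to second order. The total signal is about $N\theta^2(ta^2)^q$. When $\Gow_k(v)\approx\delta$, it reaches $1$ at $t\approx N^{1-k/m}/\delta^2$. For $k=4$ and constant $\delta$ this vector is too long to be part of a unit vector, and we use lines in place of planes.

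Moment matching comes from lower bounds for support size estimation~\cite{RRSS,VV}, and our use of Chebyshev polynomials follows Wu and Yang~\cite{WY}. Hidden random supports appear in work on subset states~\cite{GTB,JMW}. That phase moments can be hard to see from copies is known from the problem of testing whether a state is real~\cite{HBK}.

\subsubsection{The estimator}
We average the $m$-copy observable over all choices of $m$ of the available copies, which gives a quantum $U$-statistic~\cite{GB,BOW}. Its variance involves sums over cubes in which several vertices carry one entangled tensor. Lemma~\ref{lem:ent} bounds these sums in terms of the Gowers norm itself.

\subsubsection{A conjecture on anti-commuting Paulis}
For $A\subseteq\F^{2n}$, let $\nac(A)$ be the largest number of pairwise anti-commuting Paulis in $A$, and let $2A=A+A$. It was conjectured in~\cite{AD} that $|A|\geq2^n/K$ and $|2A|\leq K|A|$ imply $\nac(2A)\leq\poly(K,\nac(A))$. Appendix~\ref{app}, which is independent of the rest of the paper, proves $\nac(2A)\leq\nac(A)+4K+O(1)$ without the size assumption. It also shows that a linear term in $K$ is needed.

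\subsection{Discussion and open questions}
\textbf{Outlook.} For arbitrary pure states, order $3$ is the last order at which the dimension-free results of~\cite{AD} hold. Extending them to higher orders requires a promise on the amplitudes or a different norm.

\textbf{Further questions.}
\begin{enumerate}
\item \textbf{The factor $n$ at $k=4$.} For constant $\delta$, is the answer $2^{n/2}/n$? The analogy with support size estimation suggests that it may be.
\item \textbf{Conjugate copies.} In the range of Theorem~\ref{thm:main}, they save at most a factor $O(2^{n/2^{k-1}})$. Is this saving achievable?
\end{enumerate}

\section{Preliminaries}
\subsection{Notation and lemmas}
Throughout, $N=2^n$ and $m=2^{k-1}$. Implied constants depend only on $k$, and $o(1)$ refers to $n\to\infty$. Norms $\|f\|_p$ use counting measure, and so does
$$\|f\|_{U^\ell}^{2^\ell}=\sum_{x,h_1,\ldots,h_\ell\in\F^n}\ \prod_{\omega\in\F^\ell}C^{|\omega|}f(x+\omega\cdot h).$$
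We use Eq.~\eqref{eq:def} for all vectors $f\in\CC^N$, so that
\begin{equation}\label{eq:scale}
\Gow_k(f)^{2m}=N^{m-k-1}\|f\|_{U^k}^{2m}.
\end{equation}

\begin{fact}[{\cite[Chapter 11]{TV}, \cite{ET}}]\label{fact:gowers}
For $\ell\geq2$, $\|\cdot\|_{U^\ell}$ is a norm. For $\ell\geq1$, the Gowers--Cauchy--Schwarz inequality
$$\Big|\sum_{x,h}\prod_{\omega\in\F^\ell}C^{|\omega|}f_\omega(x+\omega\cdot h)\Big|\leq\prod_\omega\|f_\omega\|_{U^\ell}$$
holds, and $\|f\|_{U^\ell}\leq\|f\|_p$ whenever $1\leq p\leq2^\ell/(\ell+1)$.
\end{fact}

\begin{fact}\label{fact:fid}
The fidelity $F(\sigma_0,\sigma_1)=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$ is multiplicative under tensor products. No measurement distinguishes two equally likely states with probability above $\frac12+\frac12\sqrt{1-F^2}$. In finite dimension, some POVM has outcome distributions $p_0,p_1$ with $F=\sum_z\sqrt{p_0(z)p_1(z)}$~\cite{FC}.
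\end{fact}

\subsection{Coherent states}
For $\alpha\in\CC$, let $\ket{\mathrm{coh}(\alpha)}=e^{-|\alpha|^2/2}\sum_{r\geq0}\alpha^r\ket r/\sqrt{r!}$. For $w\in\CC^N$, let $\ket{\mathrm{coh}(w)}=\bigotimes_x\ket{\mathrm{coh}(w(x))}$. The following standard properties give a quantum form of Poissonization.

\begin{fact}\label{fact:coh}
For each $u\in\CC^N$, there is a unitary (a displacement) that sends $\ket{\mathrm{coh}(w)}$ to $\ket{\mathrm{coh}(u+w)}$ up to a phase, for all $w$. Under the usual identification of $N$ modes with $\bigoplus_r\mathrm{Sym}^r(\CC^N)$,
$$\ket{\mathrm{coh}(w)}=e^{-\|w\|_2^2/2}\bigoplus_{r\geq0}w^{\otimes r}/\sqrt{r!}.$$
Thus measuring $r$ leaves a $\mathrm{Poisson}(\|w\|_2^2)$ number of copies of $w/\|w\|_2$.
\end{fact}

\section{Gowers norms}
In this section $k\geq2$.

\subsection{Properties of Gowers norms}
We first observe that in characteristic $2$ the conjugations can be moved outside the product.

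\begin{lemma}\label{lem:noconj}
For $\ell\geq1$ and functions $f_\omega$ indexed by $\omega\in\F^{\ell-1}$,
$$\sum_{h_1,\ldots,h_{\ell-1}}\Big|\sum_x\prod_\omega f_\omega(x+\omega\cdot h)\Big|^2\leq\prod_\omega\|f_\omega\|_{U^\ell}^2,$$
with equality if all the $f_\omega$ are the same.
\end{lemma}
\begin{proof}
The left side is $\sum_{x,y,h}\prod_\omega f_\omega(x+\omega\cdot h)\overline{f_\omega(x+y+\omega\cdot h)}$. Substitute $g_i=h_i+y$ for $i<\ell$ and $g_\ell=y$. For $\omega'=(\omega,\omega_\ell)\in\F^\ell$ we have $\omega'\cdot g=\omega\cdot h+|\omega'|y$. So the sum equals $\sum_{x,g}\prod_{\omega'}C^{|\omega'|}f_\omega(x+\omega'\cdot g)$. Now use Fact~\ref{fact:gowers} for the inequality and the definition of $U^\ell$ for the equality.
\end{proof}

\begin{lemma}\label{lem:basic}
Every state satisfies $(i)$ $\|\psi\|_{2m}\leq\|\psi\|_{U^k}$ and $(ii)$ $\Gow_k(\psi)\geq N^{-1/(2m)}$. Moreover, $(iii)$ a uniformly random $u\in\{\pm N^{-1/2}\}^N$ has $\Gow_k(u)\leq2N^{-1/(2m)}$ with probability at least $1/2$.
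\end{lemma}
\begin{proof}
$(i)$ For fixed $h_1,\ldots,h_{k-1}$, the sum over $x,h_k$ in $\|\psi\|_{U^k}^{2m}$ is a squared modulus. Keeping only $h_1=\cdots=h_{k-1}=0$ gives $\|\psi\|_{U^k}\geq\|\psi\|_m\geq\|\psi\|_{2m}$.

$(ii)$ For fixed $h_k$, the remaining sum is a power of a $U^{k-1}$ norm. Keeping only $h_k=0$ gives $\|\psi\|_{U^k}^{2m}\geq\||\psi|^2\|_{U^{k-1}}^m$. Apply Gowers--Cauchy--Schwarz to $|\psi|^2$ and $m-1$ copies of the constant $1$. This gives $N^{k-1}\leq\||\psi|^2\|_{U^{k-1}}N^{k(m-1)/m}$. Hence $\|\psi\|_{U^k}^{2m}\geq N^{k-m}$, and Eq.~\eqref{eq:scale} finishes the proof.

$(iii)$ A cube with distinct vertices has mean zero. There are at most $2mN^k$ other cubes, and each contributes at most $N^{-m}$. So $\Exp[\Gow_k(u)^{2m}]\leq2m/N$, and Markov's inequality applies.
\end{proof}

\subsection{A Gowers--Cauchy--Schwarz inequality with an entangled argument}
Index $m$ registers by $\omega\in\F^{k-1}$. For $\Phi\in(\CC^N)^{\otimes m}$ and $h=(h_1,\ldots,h_{k-1})$, define
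$$(A\Phi)(h)=\sum_x\Phi\big((x+\omega\cdot h)_\omega\big).$$
Lemma~\ref{lem:noconj} says that $\|A\psi^{\otimes m}\|_2=\|\psi\|_{U^k}^m$.

\begin{lemma}\label{lem:ent}
Let $J\subseteq\F^{k-1}$ have size $r\geq1$, and let $\Xi$ be any tensor on the registers in $J$. Then
$$\big\|A(\Xi\otimes\psi^{\otimes J^c})\big\|_2\leq N^{r/(2m)}\,\|\psi\|_{U^k}^{m-r}\,\|\Xi\|_2.$$
\end{lemma}
\begin{proof}
Write $U=\|\psi\|_{U^k}$. Permuting the registers by an affine bijection of $\F^{k-1}$ amounts to an invertible linear change of $h$ and a shift of $x$, so it preserves $\|A\Phi\|_2$. We may therefore assume that the affine hull of $J$ is $E=\F^j\times\{0\}$. Let $\ell=k-j\geq1$, and split $h=(g,h')$, where $g$ consists of the first $j$ directions. Define
$$\Xi_g(x)=\Xi\big((x+\omega\cdot g)_{\omega\in J}\big),\qquad \varphi_g(x)=\Xi_g(x)\prod_{\omega\in E\setminus J}\psi(x+\omega\cdot g),\qquad \Psi_g(x)=\prod_{\omega\in E}\psi(x+\omega\cdot g).$$
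By Lemma~\ref{lem:noconj},
\begin{align}
\big\|A(\Xi\otimes\psi^{\otimes J^c})\big\|_2^2&=\sum_g\sum_{h'}\Big|\sum_x\varphi_g(x)\prod_{0\neq\omega'\in\F^{\ell-1}}\Psi_g(x+\omega'\cdot h')\Big|^2\nonumber\\
&\leq\sum_g\|\varphi_g\|_{U^\ell}^2\,\|\Psi_g\|_{U^\ell}^{2^\ell-2}.\label{eq:split}
\end{align}
We make three observations.
\begin{enumerate}
\item The equality case of Lemma~\ref{lem:noconj}, at orders $\ell$ and $k$, gives $\sum_g\|\Psi_g\|_{U^\ell}^{2^\ell}=U^{2^k}$. Hence $\|\Psi_g\|_{U^\ell}\leq U^{2^j}$ for every $g$.
\item Let $1/p=1/2+2^{-\ell}=1/2+2^j/(2m)$. Since $2^{\ell-1}\geq\ell$, we have $1\leq p\leq2^\ell/(\ell+1)$. View $\varphi_g$ as the product of $\Xi_g$, of $2^j-r$ translates of $\psi$, and of $r$ copies of the constant $1$. Fact~\ref{fact:gowers}, H\"older's inequality and Lemma~\ref{lem:basic}$(i)$ give
$$\|\varphi_g\|_{U^\ell}\leq\|\varphi_g\|_p\leq\|\Xi_g\|_2\,\|\psi\|_{2m}^{2^j-r}\,\|1\|_{2m}^r\leq\|\Xi_g\|_2\,U^{2^j-r}N^{r/(2m)}.$$
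\item Since $J$ affinely spans $E$, the tuple $(x+\omega\cdot g)_{\omega\in J}$ determines $(x,g)$. Hence $\sum_g\|\Xi_g\|_2^2\leq\|\Xi\|_2^2$.
\end{enumerate}
Substitute these into Eq.~\eqref{eq:split}. The exponent of $U$ is $2(2^j-r)+2^j(2^\ell-2)=2(m-r)$, as required.
\end{proof}

\subsection{Computing the Gowers-$k$ norm using copies}
\begin{theorem}\label{thm:upper}
For $k\geq2$ and $0<\delta\leq1$, $T=\lceil8m^2N^{1-k/m}/\delta^2\rceil$ copies of $\ket\psi$ suffice to estimate $\Gow_k(\psi)$ to additive error $\delta$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
Write $G=\Gow_k(\psi)$ and $U=\|\psi\|_{U^k}$. For an injection $\iota:\F^{k-1}\to[T]$, let $O_\iota$ be $A^\dagger A$ acting on the copies selected by $\iota$. The algorithm measures the positive semidefinite observable $N^{m-k-1}\Exp_\iota[O_\iota]$, obtains a value $Y\geq0$, and outputs $Y^{1/(2m)}$. By Eq.~\eqref{eq:scale}, $\Exp[Y]=G^{2m}$.

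To bound the second moment, let $\Phi_J$ be the contraction of $A^\dagger A\psi^{\otimes m}$ with $\bra\psi$ on every register outside $J$. For $|J|=r$, Lemma~\ref{lem:ent} gives
$$\|\Phi_J\|_2=\max_{\|\Xi\|_2=1}\big|\big\langle A(\Xi\otimes\psi^{\otimes J^c}),A\psi^{\otimes m}\big\rangle\big|\leq N^{r/(2m)}U^{2m-r},$$
and this also holds for $r=0$. Suppose the images of $\iota$ and $\iota'$ share $r$ copies, with preimages $J$ and $J'$. Then $\bra{\psi}^{\otimes T}O_\iota O_{\iota'}\ket\psi^{\otimes T}$ is the inner product of $\Phi_J$ and $\Phi_{J'}$, after reordering registers. Its modulus is at most
$$N^{r/m}U^{4m-2r}=U^{4m}\big(N^{1-k/m}/G^2\big)^r.$$
Two independent uniform injections share exactly $r$ copies with probability at most $\binom mr(m/T)^r$. Therefore
$$\Exp[Y^2]\leq G^{4m}\Big(1+\frac{mN^{1-k/m}}{TG^2}\Big)^m\leq G^{4m}\exp\Big(\frac{\delta^2}{8G^2}\Big).$$

If $G\leq\delta/2$, Markov's inequality shows that the output lies in $[0,\delta]$ except with probability $2^{-2m}$. If $G>\delta/2$, we use $e^z-1\leq2z$ on $[0,1]$ to get $\Var[Y]\leq\delta^2G^{4m-2}/4$. Since $|Y^{1/(2m)}-G|\leq|Y-G^{2m}|/G^{2m-1}$, Chebyshev's inequality bounds the failure probability by $1/4$.
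\end{proof}

\section{A lower bound for estimating the Gowers-$k$ norm}
Fix $k\geq4$ and $N^{-1/(2m)}\leq\delta\leq1$, and let $n$ be large. We prove the lower bound of Theorem~\ref{thm:main} through three items.
\begin{enumerate}
\item We construct two distributions on sparse vectors $v$, indexed by $b\in\{0,1\}$.
\item We show that $\Gow_k(v)$ differs by a constant factor between them.
\item We show that the corresponding mixtures of coherent states have high fidelity.
\end{enumerate}
There are two choices of parameters. Below, $\eta>0$ is a small constant, which is chosen last.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
& $j$ & $\theta$ & $\rho$\\ \hline
Case A: $k\geq5$, or $k=4$ and $\delta\leq N^{-1/20}$ & $2$ & $N^{-1/3}$ & $N^{-2/(3m)}/4$\\ \hline
Case B: $k=4$ and $\delta>N^{-1/20}$ & $1$ & $\eta N^{-1/2}$ & $1/(44n)$\\ \hline
\end{tabular}
\end{center}
Let $q=2^{k-j}\geq4$. In both cases
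\begin{equation}\label{eq:params}
\rho\leq1/(44n)\qquad\text{and}\qquad N\theta^2\rho^q\leq4^{-q}.
\end{equation}

\subsection{Proving item 1: Constructing the ensembles}
We use a standard property of Chebyshev polynomials.

\begin{claim}\label{claim:cheb}
There are points $y_0,\ldots,y_n\in[1,2n^2]$ and weights $c_l$ of sign $(-1)^l$ such that
$$\sum_lc_l=1,\qquad\sum_lc_ly_l^s=0\quad(1\leq s\leq n),\qquad\kappa:=\sum_l|c_l|\leq4.$$
\end{claim}
\begin{proof}
Let $Q(y)=\mathsf T_n(1+2(1-y)/n^2)$, where $\mathsf T_n$ is the Chebyshev polynomial of degree $n$. There are points $1=y_0<\cdots<y_n=1+n^2$ with $Q(y_l)=(-1)^l$. The Lagrange weights $c_l=\prod_{l'\neq l}y_{l'}/(y_{l'}-y_l)$ have sign $(-1)^l$, and $\sum_lc_lP(y_l)=P(0)$ for every polynomial $P$ of degree at most $n$. Monomials give the first two statements. Taking $P=Q$ and using $1+2/n^2\leq\cosh(2/n)$ gives $\kappa=Q(0)\leq\cosh2<4$.
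\end{proof}

Let $a>0$ be a scale, to be fixed later. The entries $v(x)$ are independent. For each $l$, with probability $\theta|c_l|y_l^{-q/2}$, we set $v(x)=a\sqrt{y_l}\,\zeta$, where
\begin{itemize}
\item if $b=0$, then $\zeta$ is a uniformly random solution of $\zeta^{2q}=1$;
\item if $b=1$, then $\zeta$ is a uniformly random solution of $\zeta^q=(-1)^l$.
\end{itemize}
With the remaining probability, which is at least $1-4\theta$, we set $v(x)=0$. Then $|v(x)|\leq2na$, and
\begin{equation}\label{eq:moments}
\Exp[v(x)^q]=b\,\theta a^q,\qquad\Exp|v(x)|^q=\kappa\theta a^q,\qquad\Exp|v(x)|^s\leq4\theta a^s\quad(1\leq s\leq q).
\end{equation}

\subsection{Proving item 2: Separating the Gowers norms}
Define $Z_i=N^{i+1}\theta^{2^i}$ and $\lambda=Z_ja^{2m}$, and let $D>0$ be given by $D^{2m}=N^{m-k-1}\lambda$.

\begin{lemma}\label{lem:gap}
There are a constant $c=c(k)>0$ and a number $0<g=O(1)$, both independent of $a$ and $\eta$, such that the following holds for small enough $\eta$ and large enough $n$. With probability at least $0.99$, we have $\Gow_k(v)\leq gD$ if $b=0$, and $\Gow_k(v)\geq(g+c)D$ if $b=1$.
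\end{lemma}
\begin{proof}
Sort the cubes by the kernel $V\leq\F^k$ of the linear map $\omega\mapsto\omega\cdot h$, and write $\|v\|_{U^k}^{2m}=\sum_VS_V$ accordingly. If $V$ has codimension $i$, then $S_V$ has $(1-o(1))N^{i+1}$ terms. Each term involves the $2^i$ points of an affine subspace of dimension $i$, each with multiplicity $2^{k-i}$.

Call $V$ \emph{even} if all its elements have even weight. If $V$ is even, half of these points contribute $v(x)^{2^{k-i}}$ and half contribute the conjugate. Otherwise, each coset of $V$ has equally many elements of either parity, and every point contributes $|v(x)|^{2^{k-i}}$.

\emph{Codimension $j$.} By independence and Eq.~\eqref{eq:moments},
$$\Exp[S_V]=(1-o(1))\,\lambda\cdot\begin{cases}b&\text{if $V$ is even,}\\ \kappa^{2^j}&\text{otherwise.}\end{cases}$$
Two terms of $S_V$ are independent unless their affine subspaces meet. For $0\leq i\leq j$, there are $O(N^{2j+1-i})$ pairs that meet in dimension $i$. Such a pair involves $2^{j+1}-2^i$ points, so its covariance has modulus at most $\poly(n)\,a^{4m}\theta^{2^{j+1}-2^i}$. Hence
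$$\Var[S_V]\leq\poly(n)\,\lambda^2\sum_{i\leq j}1/Z_i=o(\lambda^2).$$
Here we used that $(Z_0,Z_1,Z_2)=(N^{2/3},N^{4/3},N^{5/3})$ in Case A, and $(Z_0,Z_1)=(\eta N^{1/2},\eta^2N)$ in Case B.

\emph{Codimension $i<j$.} The same values give $\Exp|S_V|\leq\poly(n)\,Z_ia^{2m}=o(\lambda)$.

\emph{Codimension $i>j$.} All multiplicities are below $q$, so Eq.~\eqref{eq:moments} gives $\Exp|S_V|=O(Z_ia^{2m})$, with no factor of $\poly(n)$. Since $Z_{i+1}/Z_i=N\theta^{2^i}$, this is $O(N\theta^{2^j}\lambda)$. The factor $N\theta^{2^j}$ equals $N^{-1/3}$ in Case A and $\eta^2$ in Case B.

There are $O(1)$ kernels. Let $\beta\geq1$ be the number of even kernels of codimension $j$, and let $B$ be $\kappa^{2^j}$ times the number of other kernels of codimension $j$. By the inequalities of Chebyshev and Markov, with probability at least $0.99$,
$$\Big|\frac{\Gow_k(v)^{2m}}{D^{2m}}-(B+\beta b)\Big|=\Big|\frac{\|v\|_{U^k}^{2m}}{\lambda}-(B+\beta b)\Big|\leq\frac14.$$
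Take $g=(B+1/4)^{1/(2m)}$. Since $B=O(1)$, the difference $(B+3/4)^{1/(2m)}-g$ is at least some $c(k)>0$.
\end{proof}

\subsection{Proving item 3: Indistinguishability}
Let $t=\rho/a^2$, and let $\sigma_b$ be the average of the state $\ket{\mathrm{coh}(\sqrt t\,v(x))}$ over ensemble $b$. The average of $\ket{\mathrm{coh}(\sqrt t\,v)}$ is then $\sigma_b^{\otimes N}$. We first show that $\sigma_0$ and $\sigma_1$ differ essentially in one pair of entries.

\begin{claim}\label{claim:mode}
Let $\epsilon=\theta\rho^{q/2}/\sqrt{q!}$. Then $\sigma_1-\sigma_0=\epsilon\big(\ket0\bra q+\ket q\bra0\big)+R$, where $\|R\|_1\leq4\theta/N$.
\end{claim}
\begin{proof}
For a given $l$, the two ensembles have the same value of $\Exp[\zeta^{r-s}]$ unless $r-s$ is an odd multiple of $q$. In that case the values differ by $(-1)^l$. So only these entries of $\sigma_1-\sigma_0$ can be nonzero, and for them $d=(r+s)/2$ is an integer that is at least $q/2$. Expanding $\exp(-\rho y_l)$, we obtain
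$$\bra r(\sigma_1-\sigma_0)\ket s=\theta\sum_{i\geq0}\frac{(-1)^i\rho^{d+i}}{i!\sqrt{r!\,s!}}\sum_lc_l\,y_l^{d+i-q/2}.$$
Let $p=d+i$. We have $p=q/2$ only when $i=0$ and $\{r,s\}=\{0,q\}$, and these terms equal $\epsilon$. The terms with $q/2<p\leq q/2+n$ vanish by Claim~\ref{claim:cheb}. In all other terms, the inner sum has modulus at most $4(2n^2)^p$.

Since $r!\,s!\geq(d!)^2$, we have $\sum_{r+s=2d}(r!\,s!)^{-1/2}\leq(2d+1)/d!\leq3^d/d!$. Also, $\sum_{d+i=p}3^d/(d!\,i!)=4^p/p!$. The trace norm is at most the sum of the moduli of the entries, so
$$\|R\|_1\leq4\theta\sum_{p>n}\frac{(8\rho n^2)^p}{p!}\leq4\theta\sum_{p>n}(8e\rho n)^p\leq4\theta\,2^{-n}.$$
Here we used $p!\geq(n/e)^p$, and $8e\rho n\leq1/2$ from Eq.~\eqref{eq:params}.
\end{proof}

The triangle inequality would bound the distance between the $N$-fold products by $O(N\epsilon)$, which is exponentially large. The large weight on the vacuum lets us work with $N\epsilon^2$ instead.

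\begin{lemma}\label{lem:close}
$F(\sigma_0^{\otimes N},\sigma_1^{\otimes N})\geq0.99$.
\end{lemma}
\begin{proof}
Both states have finite rank, so we may work in the finite-dimensional span of their supports and $\ket0,\ket q$. Let $\{M_z\}$ be the POVM of Fact~\ref{fact:fid}. By Claim~\ref{claim:mode}, $p_1(z)-p_0(z)=d_z+r_z$, where $d_z=2\epsilon\,\mathrm{Re}\bra0M_z\ket q$ and $r_z=\Tr(M_zR)$. Note that $\sum_z|r_z|\leq\|R\|_1$. Since $\sigma_0\succeq\frac12\ket0\bra0$, Cauchy--Schwarz gives
$$d_z^2\leq4\epsilon^2\bra0M_z\ket0\bra qM_z\ket q\leq8\epsilon^2p_0(z)\bra qM_z\ket q.$$
If $|d_z|\leq|r_z|$, then $(\sqrt{p_1(z)}-\sqrt{p_0(z)})^2\leq|p_1(z)-p_0(z)|\leq2|r_z|$. Otherwise $p_0(z)>0$, and
$$\big(\sqrt{p_1(z)}-\sqrt{p_0(z)}\big)^2\leq\frac{(p_1(z)-p_0(z))^2}{p_0(z)}\leq\frac{4d_z^2}{p_0(z)}\leq32\epsilon^2\bra qM_z\ket q.$$
Summing over $z$ gives $1-F(\sigma_0,\sigma_1)\leq16\epsilon^2+\|R\|_1$. By Eq.~\eqref{eq:params} and $q\geq4$,
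$$F(\sigma_0,\sigma_1)^N\geq1-16\cdot4^{-q}/q!-4\theta\geq0.99.\qedhere$$
\end{proof}

\subsection{Putting everything together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, choose $a$ so that $D=16\delta/c$. Then $a^2=D^2N^{(k+1)/m-1}Z_j^{-1/m}$, which gives
\begin{align*}
\text{Case A:}&\qquad t=\frac{N^{1-k/m}}{4D^2},& N\theta a^2&=D^2N^{(k-2/3)/m-1/3},\\
\text{Case B:}&\qquad t=\frac{\eta^{1/4}N^{1/2}}{44nD^2},& N\theta a^2&=\eta^{3/4}D^2.
\end{align*}
It therefore suffices to rule out an estimator that uses $T\leq t/8$ copies.

We first turn $v$ into a state. By Lemma~\ref{lem:basic}$(iii)$, we can fix a unit vector $u$ with $\Gow_k(u)\leq2\delta=cD/8$. Let
$$\psi=(u+v)/\|u+v\|_2.$$
By Eq.~\eqref{eq:moments}, $\Exp\|v\|_2^2\leq4N\theta a^2$. In Case A this is $O(N^{-1/16})$ for $k\geq5$, and $O(\delta^2N^{1/12})=O(N^{-1/60})$ for $k=4$. In Case B it is $O(\eta^{3/4})$. So, given any constant $\xi\in(0,1/2]$, we have $\|v\|_2\leq\xi$ with probability at least $0.99$ once $\eta$ is small and $n$ is large.

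Suppose this event and that of Lemma~\ref{lem:gap} both occur. The triangle inequality gives $\Gow_k(\psi)\leq(g+c/8)D/(1-\xi)$ if $b=0$, and $\Gow_k(\psi)\geq(g+7c/8)D/(1+\xi)$ if $b=1$. Since $g=O(1)$, a small enough $\xi=\xi(k)$ yields
\begin{equation}\label{eq:final}
\Gow_k(\psi)\leq(g+c/4)D\quad\text{if }b=0,\qquad\Gow_k(\psi)\geq(g+3c/4)D\quad\text{if }b=1.
\end{equation}
These thresholds are $8\delta$ apart, so an estimate with error $\delta$ reveals $b$.

Now suppose we are handed $\ket{\mathrm{coh}(\sqrt t\,v)}$. By Fact~\ref{fact:coh}, we can displace it by $\sqrt t\,u$ and extract $\mathrm{Poisson}(t\|u+v\|_2^2)$ copies of $\ket\psi$. On the events above, the mean is at least $t/4$, which tends to infinity. So we obtain at least $T$ copies with probability $1-o(1)$. Running the estimator then identifies $b$ with probability at least $2/3-0.02-o(1)>0.6$. However, Lemma~\ref{lem:close} and Fact~\ref{fact:fid} bound this probability by $\frac12+\frac12\sqrt{1-0.99^2}<0.58$, a contradiction.
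\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=\varepsilon N^{-1/(2m)}$ and use Lemma~\ref{lem:basic}$(ii)$. For the lower bound, run the proof above with $\delta=N^{-1/(2m)}$, which falls in Case A for every $k\geq4$. The ratio of the thresholds in Eq.~\eqref{eq:final} is at least a constant greater than $1$. So an estimate with small enough relative error reveals $b$, and it needs more than $t/8=\Omega(N^{1-(k-1)/m})$ copies.
\end{proof}

\section{Conjugate copies and inverse theorems}
\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $u$ be a real unit vector with $\Gow_k(u)\leq2N^{-1/(2m)}$. For $0<a=o(1)$, let $\psi$ be the normalization of $u+a\ket{0^n}$. Eq.~\eqref{eq:scale} gives $\Gow_k(\ket{0^n})=L$, so
$$\Gow_k(\psi)\geq\big(aL-2N^{-1/(2m)}\big)/(1+a).$$

For the first item, take $a=8\delta/L$. Then $\Gow_k(u)\leq2\delta$ and $\Gow_k(\psi)\geq5\delta$, so an estimator distinguishes $u$ from $\psi$. But $1-|\langle u|\psi\rangle|^2\leq a^2/(1-a)^2$, so this takes $\Omega(1/a^2)$ copies. Both states are real, so conjugate copies are just further copies.

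For the second item, take $a=3/L$, so that $\Gow_k(\psi)\geq1$. Choose $u$ uniformly from $\{\pm N^{-1/2}\}^N$. Hoeffding's inequality, applied to real and imaginary parts, gives $\Pr[|\langle\phi|u\rangle|^2>8/L^2]\leq4\exp(-2N/L^2)$ for each state $\ket\phi$. By a union bound and Lemma~\ref{lem:basic}$(iii)$, some $u$ has the required Gowers norm and satisfies $|\langle\phi|u\rangle|\leq\sqrt8/L$ for all $\ket\phi\in\mathcal C$. For this $u$,
$$|\langle\phi|\psi\rangle|\leq\frac{\sqrt8+3}{L(1-a)}\leq\frac6L.\qedhere$$
\end{proof}

\appendix
\section{Anti-commuting Paulis in sets with small doubling}\label{app}
Identify Paulis with vectors in $\F^{2n}$, so that $x$ and $y$ anti-commute exactly when the symplectic product $[x,y]$ is $1$. The \emph{rank} of a subspace means the rank of this form restricted to it.

\begin{theorem}\label{thm:nac}
If $A\subseteq\F^{2n}$ is nonempty and $|2A|\leq K|A|$, then $\nac(2A)\leq\nac(A)+4K+O(1)$. Conversely, for every integer $2\leq K\leq n+1$ there is a set with $|A|\geq2^n$, $|2A|\leq K|A|$, $\nac(A)=2$ and $\nac(2A)\geq2K-2$.
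\end{theorem}

We use the Freiman--Ruzsa theorem in the following form. The polynomial Freiman--Ruzsa theorem is not needed.

\begin{fact}[Even-Zohar~\cite{EZ}]\label{fact:ez}
If $A$ is a nonempty subset of a finite vector space over $\F$ and $|2A|\leq K|A|$, then the affine span of $A$ has size $O(4^K|A|)$.
\end{fact}

\begin{lemma}\label{lem:dense}
If $A$ is a subset of density $\alpha>0$ of a coset $X_0$ of a subspace $W$ of rank $r$, then $\nac(A)\geq r-2\log_2(1/\alpha)-7$.
\end{lemma}
\begin{proof}
We choose pairwise anti-commuting $v_1,v_2,\ldots\in A$ greedily. After $s$ steps, let $X_s$ be the set of $y\in X_0$ that anti-commute with $v_1,\ldots,v_s$. If nonempty, it is a coset of $W_s=\{w\in W:[v_i,w]=0\text{ for all }i\leq s\}$. Let $A_s=A\cap X_s$ and $\alpha_s=|A_s|/|X_s|$.

The rank $r_s$ of $W_s$ is at least $r-s-4$. Indeed, the first $2\lfloor s/2\rfloor$ vectors have an invertible Gram matrix, so their symplectic complement in $\mathrm{span}(X_0)$ has rank at least $r-s$. The space $W_s$ has codimension at most $2$ in this complement, and each unit of codimension lowers the rank by at most $2$.

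Up to signs of rows and columns, the matrix $((-1)^{[x,y]})_{x,y\in X_s}$ is a Hadamard matrix of order $2^{r_s}$ tensored with an all-ones matrix. Its operator norm is therefore $2^{-r_s/2}|X_s|$. Apply this bound to the indicator vector of $A_s$. It follows that some $v_{s+1}\in A_s$ anti-commutes with at least $(\alpha_s-2^{-r_s/2})|X_s|/2$ elements of $A_s$. The affine space $X_{s+1}$ omits $v_{s+1}$, so it has at most half the size of $X_s$. Thus $\alpha_{s+1}\geq\alpha_s-2^{-r_s/2}$ whenever the right side is positive. By induction,
$$\alpha_s\geq\alpha-\sum_{i<s}2^{(i+4-r)/2}\geq\alpha-10\cdot2^{(s-r)/2}>0$$
for all $s\leq r-2\log_2(1/\alpha)-7$. For each such $s$ we can therefore choose $v_{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nac}]
Let $W=\mathrm{span}(2A)$ have rank $r$. The Gram matrix of $s$ pairwise anti-commuting vectors has rank at least $s-1$, so $\nac(2A)\leq r+1$. The affine span of $A$ is a coset of $W$, and $A$ has density $\Omega(4^{-K})$ in it by Fact~\ref{fact:ez}. Lemma~\ref{lem:dense} now gives $r\leq\nac(A)+4K+O(1)$.

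For the converse, let $A$ consist of $\{I,Z\}^{\otimes n}$ and the single-qubit Paulis $X_1,\ldots,X_{K-1}$. Then $|2A|\leq K2^n+\binom{K-1}2\leq K|A|$. The set $A$ is a union of two commuting sets and contains $X_1$ and $Z_1$, so $\nac(A)=2$. Finally, $2A$ contains the $2K-2$ pairwise anti-commuting Paulis $Z_1\cdots Z_{i-1}X_i$ and $Z_1\cdots Z_{i-1}Y_i$, for $1\leq i<K$.
\end{proof}

\end{document}
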